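# Paying for Every Coordinate: Query and Communication Lower Bounds for Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) variance reduction methods minimize an average of $n$ smooth, strongly convex functions on $\mathbb R^d$ using $d$ times as many function values as first-order (FO) methods use gradients. FO lower bounds do not show that this extra factor is necessary. This paper proves that it is, up to one logarithm, when $d$ is polynomially large. For condition number $\kappa\ge n$, every randomized method needs
$$\Omega\Big(\frac{d\sqrt{n\kappa}\,\log(1/\epsilon)}{\log(\kappa\log(1/\epsilon))}\Big)$$
exact function values, even on quadratics. The same proof shows that $n$ machines with unlimited computation, each holding one component, must exchange $\Omega(d\sqrt{n\kappa}\log(1/\epsilon))$ bits. Neither bound restricts the form of the iterates, the gradient estimator or the compression scheme. Known accelerated methods use $\mathcal O(d\sqrt{n\kappa}\log(1/\epsilon))$ function values or transmitted numbers.

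## 1. Introduction

We study the composite finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),\tag{1}$$
where each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\psi$ is a known convex function. One call to the stochastic zeroth-order oracle (SZO) returns one exact value $f_i(x)$.

Di et al. (2024) solve (1) with $\mathcal O(d(n+\kappa)\log\frac1\epsilon)$ SZO calls by their method ZPDVR. They call this rate optimal because it equals $d$ times the rate of SVRG. Multiplying the best FO rate by $d$ gives $\mathcal O(nd\mathcal R)$ calls, where
$$\mathcal R=1+\frac{\log(1/\epsilon)}{\log(1+\sqrt{n/\kappa})}.$$
This is attained by coordinate finite differences, with a small enough step, inside the methods of Allen-Zhu (2018) and Hannah et al. (2018). For $\kappa\ge n$ we have $n\mathcal R=\Theta(\sqrt{n\kappa}\log\frac1\epsilon)$.

However, a ZO method need not imitate an FO method. It can adapt after every scalar, reuse old measurements, and exploit the unlimited precision of its answers. It could therefore conceivably pay much less than $d$ values per gradient. Distributed optimization raises the same question: can compression reduce the total communication below $d$ times the gradient complexity?

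**Table 1.** Bounds for $\kappa\ge n$. The new bounds assume $d\ge(\kappa\log\frac1\epsilon)^{\mathcal O(1)}$.

| Resource | Result | Bound |
|---|---|---|
| Function values | ZPDVR (Di et al., 2024) | $\mathcal O(d\kappa\log\frac1\epsilon)$ |
| Function values | Katyusha with finite differences | $\mathcal O(d\sqrt{n\kappa}\log\frac1\epsilon)$ |
| Function values | **Theorem 4.5** | $\Omega\big(d\sqrt{n\kappa}\log\frac1\epsilon\big/\log(\kappa\log\frac1\epsilon)\big)$ |
| Transmitted numbers | ADIANA (Li et al., 2020) | $\mathcal O(d\sqrt{n\kappa}\log\frac1\epsilon)$ |
| Bits | Tsitsiklis and Luo (1987) | $\Omega(d\log\frac1\epsilon)$ |
| Bits | **Theorem 4.5** | $\Omega(d\sqrt{n\kappa}\log\frac1\epsilon)$ |

Our hard instance is a sum of random projections. Its minimizer is a series in nearly orthogonal vectors $v_1,v_2,\dots$, and each vector is assembled from contributions of all $n$ components. We show that knowledge of this chain advances by only a constant number of links per $nd$ bits. The contributions are the following.

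- We prove that randomized methods need $nd\mathcal R$ exact function values, up to a factor $\mathcal O(\log(n\kappa\log\frac1\epsilon))$. Hence ZPDVR is optimal up to logarithms when $\kappa\le n$, and acceleration is essentially the only improvement available when $\kappa>n$.
- We prove that arbitrary communication protocols need $\Omega(nd\mathcal R)$ bits. To our knowledge, no unrestricted lower bound containing the product $d\sqrt\kappa\log\frac1\epsilon$ was known, even for two machines.

Both results require $d\ge(n\kappa\log\frac1\epsilon)^C$ for an absolute constant $C$, which we do not optimize.

**Notation.** We write $\kappa=L/\mu$ and $x^*=\arg\min F$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Relative entropy $\mathrm{KL}$ and mutual information $I(\cdot\,;\cdot)$ use natural logarithms. Constants in $\mathcal O,\Omega,\Theta$ are absolute.

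## 2. Related Work

**Variance Reduction.** Woodworth and Srebro (2016) and Lan and Zhou (2018) established the $\sqrt{n\kappa}\log\frac1\epsilon$ barrier for component gradients. Hannah et al. (2018) treat the regime $n\gg\kappa$. In these results a whole gradient has unit cost, so they yield no factor $d$.

**Zeroth-order Optimization.** Upper bounds based on random directions were developed by Nesterov and Spokoiny (2017), Hanzely et al. (2018) and Di et al. (2024). Lower bounds for exact values are recent. Kerger (2026) and Zhang et al. (2026a) treat Lipschitz convex functions, Wu et al. (2026a,b) treat a single smooth function, and Dorn et al. (2026) study convex and saddle-point problems. Zhang et al. (2026b) report matching bounds for nonsmooth finite sums. The closest work is Wu et al. (2026b), which shields hidden directions of one strongly convex function. Our instances are quadratics without such shielding, and they capture the dependence on $n$.

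**Communication Complexity.** Tsitsiklis and Luo (1987) initiated the study of bit complexity in convex optimization. Later unrestricted lower bounds address the number of machines, the dimension and the precision (Vempala et al., 2020; Korhonen and Alistarh, 2021; Ghadiri et al., 2024). Lower bounds growing as $\sqrt\kappa$ were proved for restricted classes of algorithms or compressors (Arjevani and Shamir, 2015; He et al., 2023). ADIANA attains the bound in Table 1 when each machine sends $d/n$ random coordinates per round, with accuracy measured against its initial Lyapunov value.

**Proof Techniques.** Several ingredients are borrowed. Conditioning on earlier links comes from pointer chasing (Nisan and Wigderson, 1993). Removing correlations with a few extra observations is the pinning idea (Montanari, 2008; Raghavendra and Tan, 2012). Lemma A.4 is related to the decompositions of Göös et al. (2017) and Austin (2018). Our chain is the classical non-backtracking expansion associated with the Kesten–McKay law.

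## 3. Methodology

This section defines the two models, the hard instance, and the observers through which we measure progress. All proofs are in Appendix B.

### 3.1 Function Values and Bits

A method receives $n,d,\mu,L,\epsilon,\psi$ and a number $\Delta\ge F(0)-F(x^*)$. With probability at least $2/3$ it must return $\hat x$ such that $F(\hat x)-F(x^*)\le\epsilon\Delta$. Its cost is the worst-case number of *messages*, which are of one of two kinds.

- **Value model.** A message is the exact number $f_i(x)$, for adaptively chosen $i$ and $x$. Exact directional derivatives may also be allowed.
- **Bit model.** Player $i$ knows $f_i$. The transcript determines who speaks next, and that player broadcasts one bit. The output depends on the transcript and the public randomness.

We use a random instance, so we may fix all coins and treat the method as deterministic.

Fix $n\ge2$, $\kappa\ge2$ and $\epsilon\le2^{-10}$. For large absolute constants $K_0$ and $C_1$, put
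$$K=\lceil K_0\,n\kappa\log(1/\epsilon)\rceil,\qquad \sigma=K^{-C_1},$$
and assume $d\ge\sigma^{-6}$. We also assume that $n$ divides $d$. Leftover coordinates can be given the term $\frac\mu2x_j^2$.

A number is *moderate* if it is at most $(K\log\frac1\sigma)^{\mathcal O(1)}$. A random variable $\xi$ is *negligible* if $\mathbb E|\xi|\le K^{\mathcal O(1)}\sigma^{\Omega(1)}$. These exponents never depend on $C_1$, which is chosen last. We write $\xi\approx\xi'$ if $\|\xi-\xi'\|$ is negligible, and $\xi\lessapprox\xi'$ if $(\xi-\xi')_+$ is negligible. Among variables whose moments of each fixed order are moderate, Hölder's inequality shows that products with a negligible factor are negligible.

### 3.2 The Hard Instance and Its Chain

Let $P_1,\dots,P_n$ be independent, uniformly random orthogonal projections of rank $d/n$. Put $a=1/(n-1)$ and $B_i=(1+a)P_i-aI$. Then
$$\mathbb EB_i=0,\qquad -aI\preceq B_i\preceq I,\qquad B_i^2=aI+(1-a)B_i.\tag2$$
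Let $W_i$ be independent symmetric Gaussian matrices with $\langle M,W_i\rangle\sim\mathcal N(0,\|M\|_F^2/d)$ for symmetric $M$. Define
$$X_i=B_i+\sigma W_i,\qquad A=\sum_i(X_i+aI).$$
The small Gaussian term limits what an exact value reveals about $B_i$.

Set $\lambda=5n/(\kappa-1)$. Let $\zeta\in(0,1)$ solve $\zeta+\zeta^{-1}=2+\lambda$, and let $\chi=(1-\zeta)(1+a\zeta)/\zeta$. For a fixed unit vector $b$, take $\psi=0$ and
$$f_i(x)=\frac{L-\mu}{4}\Big[\frac12x^\top\Big(X_i+\big(a+\tfrac\lambda n\big)I\Big)x-\frac\chi n\langle b,x\rangle\Big],\qquad \Delta=\frac{(L-\mu)\chi}{4n}.\tag3$$
The stationary point is $x^*=\chi(A+\lambda I)^{-1}b$.

Define vectors $y_{k,i}$, with $v_k=\sum_iy_{k,i}$ and $u_{k,i}=v_k-y_{k,i}$, by
$$y_{0,i}=ab,\qquad y_{1,i}=X_ib,\qquad y_{k+1,i}=X_iv_k-a\,u_{k-1,i}-(1-a)y_{k,i}.$$
Summing over $i$ gives $v_0=(1+a)b$, $v_1=Ab-v_0$, and $v_{k+1}=(A-2I)v_k-v_{k-1}$. Multiplication by $A+\lambda I$ then verifies the identity
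$$x^*=b+\sum_{k=1}^{K-1}(-\zeta)^kv_k+(-\zeta)^K(A+\lambda I)^{-1}(v_{K-1}+v_K/\zeta).\tag4$$

**Lemma 3.1.** For $1\le k,l\le K$ the following hold.

1. On an event $\mathcal E_0$ of probability at least $1-e^{-\sqrt d}$, every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|v_k\|=\mathcal O(K)$.
2. Each fixed moment of $\|y_{k,i}\|$ is moderate, and $y_{k,i}\approx B_iu_{k-1,i}$.
3. $\langle b,v_k\rangle\approx0$ and $\langle v_k,v_l\rangle\approx(1+a)\mathbf 1_{k=l}$.

By part 2, each player produces its next contribution by applying its own matrix to the sum of the *other* players' contributions.

### 3.3 Windows and Observers

Let $\rho>0$ be a small absolute constant, fixed in the proof of Lemma 4.2. Divide the transcript into $T\le K$ windows of $s$ messages each, where
$$s=\lfloor\rho nd/2\rfloor\ \text{ for bits},\qquad s=\Big\lfloor\frac{\rho nd}{8\log(1/\sigma)}\Big\rfloor\ \text{ for values}.\tag5$$

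For $1\le k\le K$, *observer $k$* is first told all $y_{l,i}$ with $l<k$, and then reads the transcript. Let $\mathcal H_{k,t}$ be this information after $t$ windows.

At each time $t=0,\dots,T$, the observer also repeats the following step, at most $\sigma^{-2}$ times for each $i$.

> If some symmetric $M$ with $\|M\|_F=1$ has conditional variance $\operatorname{Var}\langle M,B_i\rangle>\sigma$, learn $\langle M,B_i\rangle$ rounded to the nearest multiple of $\sqrt\sigma$.

Here $M$ is selected by a fixed measurable rule from the current conditional law of $B_i$. We call these extra observations *pins*. Observers exist only in the analysis and do not affect the method.

Let $\mathcal F_{k,t}$ consist of $\mathcal H_{k,t}$ and the pins of observer $k$ up to time $t$. Let $\nu^i_{k,t}$ be the conditional law of $B_i$ given $\mathcal F_{k,t}$.

**Lemma 3.2.** In both models the following hold.

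1. The inputs $(P_i,W_i)$ are conditionally independent given $\mathcal H_{k,t}$. Each of $\mathcal F_{k,t}$ and $\mathcal F_{k+1,t}$ arises from $\mathcal H_{k,t}$ by revealing, for every $i$, a function of $(P_i,W_i)$ and $\mathcal H_{k,t}$.
2. $I(B_1,\dots,B_n;\mathcal F_{k,t})/d$ is moderate.
3. Except with negligible probability, $\sum_i\mathrm{KL}(\nu^i_{k,t+1}\|\nu^i_{k,t})\le\rho nd$.
4. Except with negligible probability, $\operatorname{Var}(\langle M,B_i\rangle\mid\mathcal F_{k,t})\le\sigma\|M\|_F^2$ for all $M$ and $i$. Moreover, $\|\operatorname{Cov}(y_{k,i}\mid\mathcal F_{k,t})\|_F^2$ is negligible.

## 4. Lower Bound Analysis

We measure the knowledge of link $k$ by $q_k$, and use its tail sum as a Lyapunov function:
$$q_k(t)=\mathbb E\big\|\mathbb E[v_k\mid\mathcal F_{k,t}]\big\|^2,\qquad \Psi_k(t)=\sum_{l=k}^Kq_l(t).$$
Fix $t$ and $1\le k<K$. Write
$$\hat u_i=\mathbb E[u_{k,i}\mid\mathcal F_{k,t}],\qquad \hat B_i=\mathbb E[B_i\mid\mathcal F_{k+1,t}],$$
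and use primes for the same objects at time $t+1$. Define
$$h_i=\hat u_i'-\hat u_i,\qquad \delta_k=q_k(t+1)-q_k(t)\ge0,\qquad r_k=\sum_i\mathbb E\|(B_i-\hat B_i)\hat u_i\|^2.$$
The quantity $r_k$ is the known part of link $k$ that has not yet been passed to link $k+1$. The first lemma says that knowledge is conserved along the chain.

**Lemma 4.1.** $r_k\approx q_k(t)-q_{k+1}(t)$.

The second lemma says that little of what is learned in a window can be passed on within that window. It is the source of the factor $nd$.

**Lemma 4.2.** $\sum_i\mathbb E\|\hat B_i'h_i\|^2\lessapprox\delta_k/8$.

Together they bound the progress made in one window.

**Lemma 4.3.** $\delta_{k+1}\lessapprox2\big(q_k(t)-q_{k+1}(t)\big)+\delta_k/4$.

**Corollary 4.4.** For a negligible number $\eta$,
$$\Psi_{k+1}(t+1)\le\tfrac14\Psi_{k+1}(t)+\tfrac34\Psi_k(t+1)+\eta.$$
Moreover, for all $k\le K$ and $t\le T$,
$$\Psi_k(t)\le12\cdot2^t(6/7)^k+(t+k)\eta .$$

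The coefficients of the recursion sum to one, so errors add up instead of multiplying. This is why a polynomial dimension suffices. After $t$ windows, the links beyond $\mathcal O(t)$ remain unknown, and hence so does the tail of (4).

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\kappa\ge2$, $0<\epsilon\le2^{-10}$ and $d\ge(n\kappa\log\frac1\epsilon)^C$. Every randomized method for (1) needs at least
$$c\,nd\,\mathcal R\quad\text{messages in the bit model,}$$
and at least
$$\frac{c\,nd\,\mathcal R}{\log(n\kappa\log\frac1\epsilon)}\quad\text{messages in the value model.}$$
This holds even when $\psi=0$ and all $f_i$ are quadratic.

**Remark 4.6.** For quadratics some condition on $d$ is unavoidable, since $\mathcal O(nd^2)$ values determine the whole instance.

## 5. Conclusion

In polynomially large dimension, the SZO complexity of (1) is $d$ times its FO complexity, up to one logarithmic factor. The same product is a lower bound on the bits exchanged by any distributed protocol. We have not removed the logarithm in the value model, and we have not determined the smallest dimension in which these bounds hold.

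## Appendix A. Some Useful Lemmas

**Lemma A.1** (Meckes, 2019, Theorem 5.17). A 1-Lipschitz function $\Phi$ on $SO(d)^n$, with the Frobenius metric and Haar measure, satisfies $\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2e^{-\Omega(dt^2)}$.

In particular, $\langle M,B_i\rangle$ is sub-Gaussian with variance proxy $\mathcal O(\|M\|_F^2/d)$. Let $\pi$ be the law of $B_i$. The Donsker–Varadhan inequality gives a number $\theta=\mathcal O(1/d)$ such that every law $\nu$ satisfies
$$\|\mathbb E_\nu B_i\|_F^2\le\tfrac\theta2\,\mathrm{KL}(\nu\|\pi).\tag6$$

**Lemma A.2** (Gordon, 1985). Let $X_{pu},Y_{pu}$ be finite centered Gaussian arrays. Suppose $\mathbb EX_{pu}X_{p'u'}\ge\mathbb EY_{pu}Y_{p'u'}$, with equality when $p=p'$. Then for all constants $c_{pu}$ and $\tau$,
$$\mathbb P\big(\max_p\min_u(X_{pu}+c_{pu})>\tau\big)\le\mathbb P\big(\max_p\min_u(Y_{pu}+c_{pu})>\tau\big).$$
By approximation, this also holds for continuous processes on compact index sets.

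**Lemma A.3.** Let an observation $Y$ have conditional density $p(\cdot\mid B)$, and let $g$ be any probability density. Put $\Lambda=\log\big(\sup_Bp(Y\mid B)/g(Y)\big)$. Then $I(B;Y)\le\mathbb E\Lambda$. With probability at least $1-\sigma$, the relative entropy of the posterior of $B$ with respect to its prior is at most $\Lambda+\log\frac1\sigma$.

*Proof.* We have $I(B;Y)\le\mathbb E\log\big(p(Y\mid B)/g(Y)\big)$. The posterior has density $p(Y\mid B)/p(Y)$ with respect to the prior, and $\mathbb P(p(Y)<\sigma g(Y))\le\sigma$. ∎

**Lemma A.4.** Let $B\sim\pi$, and let $\mathcal A\subset\mathcal A'$ be $\sigma$-fields generated by observations. Let $\nu,\nu'$ be the corresponding conditional laws of $B$, and put $\ell=\mathrm{KL}(\nu'\|\nu)$. There is a random variable $Z$, generated from $(B,\mathcal A)$ and independent randomness, such that $\bar B=\mathbb E[B\mid\mathcal A,Z]$ and $\bar B'=\mathbb E[B\mid\mathcal A',Z]$ satisfy
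$$\mathbb E\|\bar B\|_F^2\le\theta I(B;\mathcal A),\qquad \mathbb E\Big(\mathbb E\big[\|\bar B'-\bar B\|_F^2\mid\mathcal A'\big]-\theta\ell\Big)_+\le2\theta .$$

*Proof.* Consider the functional
$$J(Z)=\mathbb E\|\mathbb E[B\mid\mathcal A,Z]\|_F^2-\theta I(B;Z\mid\mathcal A).$$
It is bounded above and depends only on the joint law of $(B,\mathcal A,Z)$. Choose $Z$ with $J(Z)\ge\max\{0,\sup J-\theta\}$. By (6) and $J(Z)\ge0$,
$$\mathbb E\|\bar B\|_F^2\le\tfrac\theta2I(B;\mathcal A)+\tfrac\theta2I(B;Z\mid\mathcal A)\le\tfrac\theta2I(B;\mathcal A)+\tfrac12\mathbb E\|\bar B\|_F^2.$$
This proves the first claim.

For an event $\mathcal E\in\mathcal A'$, let $Y$ reveal $\mathcal A'$ on $\mathcal E$ and a blank symbol otherwise. The variables $Y$ and $Z$ are independent given $(B,\mathcal A)$, so
$$I(B;Y\mid\mathcal A,Z)\le I(B;Y\mid\mathcal A)\le\mathbb E[\mathbf 1_{\mathcal E}\ell]+1.$$
The last step holds because a blank of conditional probability $p$ contributes at most $p\log\frac1p$. Now $J((Z,Y))\le J(Z)+\theta$ gives
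$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\bar B'-\bar B\|_F^2\big]\le\theta\,\mathbb E[\mathbf 1_{\mathcal E}\ell]+2\theta.$$
Take $\mathcal E$ to be the event on which the expression in the second claim is positive. ∎

## Appendix B. Missing Proofs

### Proof of Lemma 3.1

Put $A_0=(1+a)\sum_iP_i$, so that $A=A_0+\sigma\sum_iW_i$.

*Step 1: the bound $\|A_0\|\le4(1+\sigma)$.* This is immediate for $n=2$, so let $n\ge3$. Realize $P_i$ as the projection onto the row space of a standard Gaussian $(d/n)\times d$ matrix $G_i$. Lagrange duality for the distance to $\ker G_i$ gives
$$\Big\|\sum_iP_i\Big\|\le\sup_{\|x\|=1,\ z}\ \min_{\|u_i\|\le1}\ \sum_i\big(\|x-u_i\|^2+\langle z_i,G_iu_i\rangle\big).$$
With independent standard Gaussians $\gamma_i,g_i,g_i'$, compare the two processes
$$\sum_i\big(\langle z_i,G_iu_i\rangle+\gamma_i\|z_i\|\|u_i\|\big),\qquad \sum_i\big(\|z_i\|\langle g_i,u_i\rangle+\|u_i\|\langle g_i',z_i\rangle\big).$$
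Their covariances differ by
$$\sum_i(\|z_i\|\|z_i'\|-\langle z_i,z_i'\rangle)(\|u_i\|\|u_i'\|-\langle u_i,u_i'\rangle)\ge0,$$
which vanishes when $z=z'$. Apply Lemma A.2 with $p=(x,z)$ and bounded $z$, and then let the bound grow. Restricting to the event that all $\gamma_i\ge0$ shows that we may replace $\sum_i\langle z_i,G_iu_i\rangle$ by the second process, at the cost of a factor $2^n$ in the upper tail.

Let $\alpha=(1+\sigma)/n\le\frac12$. Standard Gaussian norm bounds show that, except with probability $\mathcal O(n)e^{-\Omega(\sigma^2d/n)}$, we have $\|g_i'\|^2\le\alpha\|g_i\|^2$ for all $i$, and
$$\sum_is_i\le n\alpha\quad\text{for all unit }x,\qquad\text{where } s_i=\langle x,g_i\rangle^2/\|g_i\|^2.$$
Take $u_i$ to be the projection of $x$ onto the cone $\{u:\langle g_i,u\rangle\le-\sqrt\alpha\|g_i\|\|u\|\}$. The second process is then nonpositive, and
$$\|x-u_i\|^2\le\phi(s_i),\qquad \phi(s)=\sin^2\min\{\tfrac\pi2,\ \arcsin\sqrt s+\arcsin\sqrt\alpha\}.$$
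For $s\le1-\alpha$ we have $\phi(s)=\alpha+(1-2\alpha)s+2\sqrt{\alpha(1-\alpha)s(1-s)}$, and afterwards $\phi=1$. So $\phi$ is concave and nondecreasing, and
$$\sum_i\phi(s_i)\le n\phi(\alpha)=4n\alpha(1-\alpha)\le\frac{4(1+\sigma)}{1+a}.$$
Let $\mathcal E_0$ be the event that $\|A_0\|\le4(1+\sigma)$ and all $\|W_i\|\le2$. Since $d\ge\sigma^{-6}$, it has probability at least $1-e^{-\sqrt d}$.

*Step 2: parts 1 and 2.* The Hessian in (3) is
$$\tfrac{L-\mu}4\big((1+a)P_i+\sigma W_i\big)+\tfrac54\mu I.$$
On $\mathcal E_0$ it lies between $\mu I$ and $LI$.

Write $v_k=V_k(A)b$, where $V_0=1+a$, $V_1(z)=z-1-a$ and $V_{k+1}=(z-2)V_k-V_{k-1}$. For complex $\omega$, put $\lambda(\omega)=\omega+\omega^{-1}-2$. When $0<|\omega|\le1-1/K$, the point $-\lambda(\omega)$ is at distance at least $K^{-2}$ from $[0,4]$.

Let $\Gamma$ be the ellipse traced by $-\lambda(\omega)$ for $|\omega|=1-2/K$. On $\mathcal E_0$ it encloses the spectrum of $A$. We have $V_k=V_1U_{k-1}-V_0U_{k-2}$, where $U_j$ is the Chebyshev polynomial of the second kind evaluated at $(z-2)/2$. On $\Gamma$ it satisfies $|U_j|\le(j+1)|\omega|^{-j}$. Hence $|V_k|=\mathcal O(K)$ on and inside $\Gamma$, which proves part 1.

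Let $e_{k,i}=y_{k,i}-B_iu_{k-1,i}$. By (2),
$$e_{1,i}=\sigma W_ib,\qquad e_{k+1,i}=\sigma W_iv_k+\big(B_i-(1-a)I\big)e_{k,i}.$$
The last matrix has norm 1. So on $\mathcal E_0$ we get $\|e_{k,i}\|=\mathcal O(K^2\sigma)$ and $\|y_{k,i}\|=\mathcal O(K^2)$. Off $\mathcal E_0$, these norms are at most $\mathcal O(n+n\max_i\|W_i\|)^{K+1}$. This contributes negligibly to any fixed moment, because $\mathbb P(\mathcal E_0^c)\le e^{-\sqrt d}$. Part 2 follows.

*Step 3: part 3.* We work on $\mathcal E_0$. Fix $|\omega|=1-1/K$. In this step write $\lambda=\lambda(\omega)$, $G=(A_0+\lambda I)^{-1}$ and $g=\frac1d\operatorname{tr}G$.

The function $\frac1d\operatorname{tr}(P_iG)$ is $K^{\mathcal O(1)}$-Lipschitz in the rotations defining the $P_j$. Lemma A.1, applied to a Lipschitz extension, and symmetry in $i$ give
$$(1+a)\tfrac nd\operatorname{tr}(P_1G)\approx\tfrac1d\operatorname{tr}(A_0G)=1-\lambda g.$$
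Let $w$ be a uniform unit vector in the range of $P_1$. Let $G'$ be the resolvent after $(1+a)ww^\top$ is removed from $A_0$. It also has norm $\mathcal O(K^2)$. Given $P_1-ww^\top$ and the other projections, $w$ is uniform in $\ker(P_1-ww^\top)$.

A quadratic form $w^\top Rw$ on the unit sphere of an $m$-dimensional space has variance $\mathcal O(\|R\|^2/m)$. Applying this to both descriptions of $w$ gives
$$(1+a)w^\top Gw\approx1-\lambda g,\qquad (1+a)w^\top G'w\approx(1+a)^2g-a(1-\lambda g).$$
The Sherman–Morrison formula states that $\big(1-(1+a)w^\top Gw\big)\big(1+(1+a)w^\top G'w\big)=1$. Therefore
$$\lambda g\,\big[1-a+\big((1+a)^2+a\lambda\big)g\big]\approx1.$$
Put $\chi(\omega)=(1-\omega)(1+a\omega)/\omega$ and $m(\omega)=\chi(\omega)g-1$. The last relation becomes
$$R(\omega):=m\,\big[(1+a)(1+\omega)+(a+\omega)m\big]\approx0.$$

The function $m$ is analytic on $|\omega|\le1-1/K$, with $m(0)=0$. By Cauchy's formula, the supremum of $|R|$ over $|\omega|\le1-2/K$ is negligible. On this smaller disc, $|m|\le1/(2K)$ implies $|m|\le K|R|$. By continuity from $\omega=0$, the latter bound holds throughout the disc whenever $\sup|R|<1/(2K^2)$. Hence $m\approx0$ there.

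Rotation invariance gives $b^\top Gb\approx g$, and the resolvent identity lets us replace $A_0$ by $A$. Thus, along $\Gamma$,
$$b^\top(A+\lambda(\omega)I)^{-1}b\approx1/\chi(\omega).$$

Finally, let $\mathcal J$ be the Jacobi operator with diagonal $(1+a,2,2,\dots)$ and off-diagonal $(\sqrt{1+a},1,1,\dots)$. Its standard basis vectors $\mathbf e_k$ satisfy $V_k(\mathcal J)\mathbf e_0=\sqrt{1+a}\,\mathbf e_k$ for $k\ge1$. Also $\langle\mathbf e_0,(\mathcal J+\lambda(\omega))^{-1}\mathbf e_0\rangle=1/\chi(\omega)$, which has no pole for $|\omega|<1$. Integrating $V_k$ and $V_kV_l$ against the two resolvents along $\Gamma$ proves part 3. ∎

### Proof of Lemma 3.2

*Part 1.* Suppose the inputs are conditionally independent. Revealing a function of one input and of the known information preserves this independence. It also leaves the conditional laws of the other inputs unchanged. Every $y_{l,i}$ and every message is such a function, which gives the first statement.

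Given $\mathcal H_{k,t}$, the vector $y_{k,i}$ depends only on input $i$. A pin of player $i$ is chosen from the conditional law of $B_i$. By induction on the pins, this law is unaffected by the vectors $y_{k,j}$ and the pins of the players $j\ne i$. This gives the second statement for both observers.

*Part 2.* First consider the value model. The vectors $y_{l,i}$ and the answers amount to at most $N=2Knd$ adaptive linear measurements of $X=(X_1,\dots,X_n)$. Orthonormalize them in the order in which the observer receives them. They become
$$Y_j=\sqrt d\,\langle M_j,X\rangle=\sqrt d\,\langle M_j,B\rangle+\xi_j,\qquad B=(B_1,\dots,B_n).$$
Given $B$ and the past, $\xi_j\sim\mathcal N(0,\sigma^2)$, because pins depend only on $B$ and the past. We replace redundant or missing measurements by pure noise, with $M_j=0$.

Write $I=I(B;\mathcal F_{k,t})$. Condition the displayed identity on $\mathcal F_{k,t}$, and use Bessel's inequality and (6). This gives
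$$\mathbb E\sum_jY_j^2\le2d\,\mathbb E\|\mathbb E[B\mid\mathcal F_{k,t}]\|_F^2+2N=\mathcal O(I+N).$$
A pin takes at most $d$ values, so the pins at one time cost at most $n\sigma^{-2}\log d$ nats. Apply Lemma A.3 with Cauchy reference densities for the $Y_j$ and uniform ones for the pins. By Jensen's inequality,
$$I\le N\log\frac{2\big(1+\mathbb E\sum_jY_j^2/N\big)}\sigma+N.$$
All these quantities are finite, since $\|B\|_F^2\le nd$. The two inequalities imply
$$I=\mathcal O\big(N\log\tfrac1\sigma\big),\qquad \mathbb E\sum_jY_j^2=\mathcal O\big(N\log\tfrac1\sigma\big).\tag7$$
In the bit model, apply this argument to the $y_{l,i}$ alone. The bits and pins then add $\mathcal O(N)$ nats.

*Part 3.* By part 1, the sum is the relative entropy between the joint conditional laws. Apply Lemma A.3 to one window and the pins that follow it, conditionally on $\mathcal F_{k,t}$.

Bits contribute at most $s\log2$. For values, (7) and Markov's inequality show that the average of $Y_j^2$ over the window is at most $\sigma^{-2}$, except with negligible probability. The contribution is then at most $4s\log\frac1\sigma$. By (5), either contribution is at most $\rho nd/2$. The remaining terms are $n\sigma^{-2}\log d+\log\frac1\sigma\le\rho nd/2$.

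*Part 4.* A pin lowers the variance of $\langle M,B_i\rangle$ from above $\sigma$ to at most $\sigma/4$. So it raises the squared Frobenius norm of the conditional mean by at least $3\sigma/4$ in expectation. By part 2 and (6), the expected number of pins is at most a moderate multiple of $1/\sigma$. Hence the cap $\sigma^{-2}$ is reached with negligible probability.

When the cap is not reached,
$$\|\operatorname{Cov}(B_iu_{k-1,i}\mid\mathcal F_{k,t})\|\le\sigma\|u_{k-1,i}\|^2.$$
Lemma 3.1(2) and the inequality $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$ complete the proof. ∎

### Common setting for Lemmas 4.1–4.3

Fix $i$, and abbreviate $B=B_i$, $u=u_{k,i}$ and $h=h_i$. In the notation of Lemma 3.2(1), let $\mathcal A$ consist of

- $\mathcal H_{k,t}$,
- the function of input $i$ revealed in $\mathcal F_{k+1,t}$, and
- the functions of the other inputs revealed in $\mathcal F_{k,t}$.

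Define $\mathcal A'\supset\mathcal A$ in the same way at time $t+1$.

Given $\mathcal A$, the variables $B$ and $u$ are independent. The matrix $B$ has the same conditional law as under $\mathcal F_{k+1,t}$, and $u$ has the same conditional law as under $\mathcal F_{k,t}$. The corresponding statements hold for $\mathcal A'$.

Put $\tilde u=u-\hat u$ and $\tilde u'=u-\hat u'$, with conditional covariances $\Sigma$ and $\Sigma'$. Let $R$ be a random matrix that is conditionally independent of $u$ given $\mathcal A$, with $\|R\|\le1$ and $\mathbb E\|R\|_F^2$ moderate. Lemma 3.2(4) gives
$$\mathbb E\|R\tilde u\|^2+\mathbb E|\operatorname{tr}R\Sigma|\le2\big(\mathbb E\|R\|_F^2\;\mathbb E\|\Sigma\|_F^2\big)^{1/2}\approx0.\tag8$$
The same holds with primes. By Lemma 3.2(2) and (6), both $\mathbb E\|\hat B\|_F^2$ and $\mathbb E\|\hat B'\|_F^2$ are moderate.

Let $\hat y_{k,j}=\mathbb E[y_{k,j}\mid\mathcal F_{k,t}]$. Conditional independence gives
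$$p_k:=\mathbb E\|v_k\|^2-q_k(t)=\sum_j\mathbb E\|y_{k,j}-\hat y_{k,j}\|^2.$$
Subtracting the same identity at time $t+1$ gives
$$\delta_k=\sum_j\mathbb E\|\hat y_{k,j}'-\hat y_{k,j}\|^2=\mathbb E\Big\|\sum_j(\hat y_{k,j}'-\hat y_{k,j})\Big\|^2.\tag9$$

### Proof of Lemma 4.1

By conditional independence, (2) and (8),
$$\begin{aligned}\mathbb E\|(B-\hat B)u\|^2&=\mathbb E\|(B-\hat B)\hat u\|^2+\mathbb E\operatorname{tr}\big[(aI+(1-a)\hat B-\hat B^2)\Sigma\big]\\&\approx\mathbb E\|(B-\hat B)\hat u\|^2+a\,\mathbb E\|\tilde u\|^2.\end{aligned}$$
Sum over $i$. By Lemma 3.1(2), the left side becomes $p_{k+1}$ up to a negligible error. The right side becomes $r_k+a(n-1)p_k=r_k+p_k$. Since $\mathbb E\|v_k\|^2\approx\mathbb E\|v_{k+1}\|^2$ by Lemma 3.1(3), the claim follows. ∎

### Proof of Lemma 4.2

Take $Z,\bar B,\bar B'$ from Lemma A.4, and put $D=\bar B'-\bar B$ and $w=\bar B'h$. Both $\mathbb E\|\bar B\|_F^2$ and $\mathbb E\|\bar B'\|_F^2$ are moderate. Conditioning on $Z$ preserves the independence of $B$ and $u$, and does not change the law of $u$. We first show that
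$$\bar Bh\approx0,\qquad \bar Bw\approx0,\qquad \langle h,w\rangle\approx0.\tag{10}$$

The first relation follows from $h=\tilde u-\tilde u'$ and (8).

For the second, independence gives $\bar Bw=\mathbb E[\bar BB\tilde u\mid\mathcal A',Z]$. Apply (8) with $R=\bar BB$.

For the third, Lemma 3.2(4) with $M=\tilde u\tilde u^\top$ gives $\tilde u^\top(B-\hat B)\tilde u\approx0$, and (8) gives $\hat B\tilde u\approx0$. Therefore
$$\langle h,w\rangle=\mathbb E[\tilde u^\top B\tilde u\mid\mathcal A',Z]-\operatorname{tr}(\bar B'\Sigma')\approx0.$$

Now $\bar B'+aI\succeq0$ by (2). The Cauchy–Schwarz inequality for this form, together with (10), gives
$$\begin{aligned}\|w\|^4&\approx\big(w^\top(\bar B'+aI)h\big)^2\\&\le w^\top(\bar B'+aI)w\cdot h^\top(\bar B'+aI)h\\&\lessapprox(\|D\|+a)\|w\|^2\cdot a\|h\|^2.\end{aligned}$$
Hence $\|w\|^2\lessapprox a(\|D\|+a)\|h\|^2$. Also $w\approx Dh$, so $\|w\|^2\lessapprox\|D\|^2\|h\|^2$. Use the first bound when $\|D\|\ge a$ and the second otherwise. In both cases,
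$$\|w\|^2\lessapprox2a\|D\|\,\|h\|^2.$$

Since $\hat B'h=\mathbb E[w\mid\mathcal A']$ and $\|D\|\le2$, Lemma A.4 yields
$$\mathbb E\|\hat B_i'h_i\|^2\lessapprox\mathbb E\big[\beta_i\|h_i\|^2\big],\qquad \beta_i=2a\min\{2,\sqrt{\theta\ell_i}\},$$
where $\ell_i=\mathrm{KL}(\nu^i_{k+1,t+1}\|\nu^i_{k+1,t})$. By Lemma 3.2(3), except with negligible probability,
$$\sum_i\beta_i\le2a\sqrt{n\theta\cdot\rho nd}\le4\sqrt{\rho\,\theta d}.$$
Because $\theta d=\mathcal O(1)$, we can fix $\rho$ so that this is at most $1/32$. Finally, (9) gives $\mathbb E\max_i\|h_i\|^2\le4\delta_k$. The total is therefore at most $\delta_k/8$, up to a negligible error. ∎

### Proof of Lemma 4.3

By (9) and Lemma 3.1(2), $\delta_{k+1}\approx\sum_i\mathbb E\|(\hat B_i'-\hat B_i)u_{k,i}\|^2$. Decompose
$$(\hat B'-\hat B)u=(\hat B'-\hat B)\hat u+\hat B'h+\hat B'\tilde u'-\hat B\tilde u.$$
The last two terms are negligible by (8). Jensen's inequality gives $\mathbb E\|(\hat B'-\hat B)\hat u\|^2\le\mathbb E\|(B-\hat B)\hat u\|^2$. Thus
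$$\delta_{k+1}\lessapprox2r_k+2\sum_i\mathbb E\|\hat B_i'h_i\|^2.$$
Apply Lemmas 4.1 and 4.2. ∎

### Proof of Corollary 4.4

Let $S=\Psi_{k+1}(t+1)-\Psi_{k+1}(t)$. Summing Lemma 4.3 from $k$ to $K-1$ gives $S\lessapprox2q_k(t)+(\delta_k+S)/4$. Since $q_k(t)+\delta_k=q_k(t+1)$, we obtain
$$S\le3q_k(t+1)+\eta.\tag{11}$$
Substituting $q_k=\Psi_k-\Psi_{k+1}$ proves the recursion.

Observer 1 makes no pins at time 0, because all prior variances are $\mathcal O(1/d)$. Hence $q_1(0)=0$. Lemma 4.1 and $r_k\ge0$ then give $\Psi_k(0)\le\eta$ for all $k$, after enlarging $\eta$.

Next, $q_1\le3$, so (11) gives $\Psi_1(t)\le3+9t+(t+1)\eta$. The asserted bound therefore holds when $t=0$ or $k=1$. It follows in general by induction, since $\frac14\cdot\frac12+\frac34\cdot\frac76=1$. ∎

### Proof of Theorem 4.5

Let $k$ be the largest integer with $\zeta^{2k}\ge32\epsilon$. We have
$$\log(1/\zeta)=2\operatorname{arcsinh}(\sqrt\lambda/2)=\Theta\big(\log(1+\sqrt{n/\kappa})\big).$$
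Hence $k+1=\Theta(\mathcal R)$, and $k\le K/3$ for large $K_0$. Let $k_0$ be a large absolute constant.

*Case $k\ge k_0$.* Suppose a method stops within $T=\lfloor k/10\rfloor$ windows. Put
$$x_{<k}=b+\sum_{1\le l<k}(-\zeta)^lv_l,\qquad z=(-\zeta)^{-k}(x^*-x_{<k}).$$
By (4), on $\mathcal E_0$ the vector $z$ differs from $\sum_{l=k}^{K-1}(-\zeta)^{l-k}v_l$ by at most $K^{\mathcal O(1)}e^{-\Omega(\sqrt K)}$.

Let $e$ be a unit vector parallel to $\hat x-x_{<k}$, or any fixed unit vector if this difference is zero. It is $\mathcal F_{l,T}$-measurable for every $l\ge k$. By Lemma 3.2(4) and Corollary 4.4,
$$\mathbb E\langle e,v_l\rangle^2\lessapprox q_l(T)\lessapprox12\cdot2^{k/10}(6/7)^l.$$
Thus $\mathbb E\sum_{l=k}^{K-1}|\langle e,v_l\rangle|\lessapprox\mathcal O(e^{-k/25})$.

Choose $k_0$ and $K_0$, and then $C_1$, large enough. Together with Lemma 3.1, this shows that with probability at least $0.9$ the event $\mathcal E_0$ holds and
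$$\langle b,x^*\rangle\le2,\qquad \|z\|^2-\langle e,z\rangle^2\ge\frac1{4(1-\zeta)}.$$
The first inequality says that $F(0)-F(x^*)\le\Delta$, so the instance is admissible. The second gives
$$\|\hat x-x^*\|^2\ge\frac{\zeta^{2k}}{4(1-\zeta)}\ge\frac{8\epsilon}{1-\zeta}.$$
On the other hand, success would imply
$$\|\hat x-x^*\|^2\le\frac{2\epsilon\Delta}\mu=\frac{5\epsilon\chi}{2\lambda}\le\frac{5\epsilon}{1-\zeta}.$$
So with probability at least $0.9$ the instance is admissible and the method fails, which is a contradiction. More than $Ts$ messages are therefore needed, and (5) gives both bounds.

*Case $k<k_0$.* Now $\mathcal R=\mathcal O(1)$, and it suffices to prove the familiar $\Omega(nd)$ bound for computing a mean (compare Garg et al., 2014). Take
$$f_i(x)=\tfrac\mu2\|x\|^2-\mu\langle b_i,x\rangle$$
with independent $b_i\sim\mathcal N(0,I)$, and let $\Delta=\mu d/n$. Then $x^*=\frac1n\sum_ib_i$.

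Let $\hat b_i$ be the conditional mean of $b_i$ after $N$ messages. We have $\sum_i\mathbb E\|\hat b_i\|^2\le2N$. This follows from Gaussian conditioning for values, and from the Donsker–Varadhan inequality for bits. Conditional independence gives $\mathbb E\langle\hat b_i,\hat b_j\rangle=\mathbb E\langle b_i,b_j\rangle=0$ for $i\ne j$. A unit vector $e$ in the direction of $\hat x$ therefore satisfies
$$\mathbb E\langle e,x^*\rangle\le\sqrt{2N}/n.$$
The norm $\|x^*\|$ concentrates at $\sqrt{d/n}$, and on that event success implies $\langle e,x^*\rangle\ge0.99\|x^*\|$. Success with probability $2/3$ thus forces $\mathbb E\langle e,x^*\rangle\ge\frac14\sqrt{d/n}$. Hence $N\ge nd/32$. ∎
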